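\documentclass[11pt,a4paper]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\labelenumi}{\roman{enumi})}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Prony's method and a multivariate Ingham inequality beyond the minorant barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
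A sum of Dirac measures on the $d$-dimensional torus is identified by Prony's method as soon as the product of the moment order $n$ and the separation distance $q$ is large enough.
The known sufficient conditions grow like $\log d$ and come from band-limited minorants of a cube, a method that cannot succeed below $nq\sim\frac1\pi\log d$.
We prove an Ingham inequality, and with it the success of Prony's method for all separated parameters, under the condition $nq\ge(\frac{4}{5\pi}+o(1))\log d$.
The proof replaces the minorant by approximate Lagrange functions whose zeros are chosen by decoding noisy copies of the parameters. An entropy estimate shows that the resulting matrix is diagonally dominant.
\end{abstract}

\section{Introduction}
Prony's method recovers the parameters of an exponential sum as the common zeros of polynomials computed from its samples.
In several variables, its success is governed by the rank of a Vandermonde matrix, and a-priori conditions for full rank are provided by multivariate versions of Ingham's inequality \cite{In36}.
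They are stated in terms of the max-degree $n$, the separation $q$ of the parameters in the maximum norm, and the dimension $d$.

The condition $nq>\sqrt d$ of \cite{KoLo,PoTa} was lowered to $nq>3+2\log d$ by Kunis, M\"oller, Peter, and von der Ohe \cite{KMPO}, whose proof gives the leading coefficient $8/(\pi\sqrt\e)\approx1.54$.
Later work concerns the size of the smallest singular value, under the condition $nq\ge(14+8\log d)/\pi$ in \cite{KNS} and under conditions linear in $d$ in \cite{KNS,Li}.
Both logarithmic results rest on a band-limited function which has positive integral and is nonpositive outside a cube.
Obstructions to such functions in high dimensions were observed in \cite[Section 5.7]{OlUl} and \cite{CGK}. In fact, no choice of the function can bring the coefficient of $\log d$ below $1/\pi\approx0.318$, see Remark \ref{rem:barrier}.

We show that the Ingham inequality itself remains true beyond this limit. It holds whenever
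\begin{equation}\label{eq:nu}
 nq\ge\nu_d:=\frac{4}{5\pi}\log d+C_1(\log d)^{8/9},\qquad \frac{4}{5\pi}\approx0.255,
\end{equation}
where $C_1$ is an absolute constant.
Thus minorants do not determine even the leading term of the threshold for full rank.
Section \ref{sec:ingham} contains the proof, which uses functions adapted to the given parameters, and Section \ref{sec:prony} draws the conclusion for Prony's method.
The improvement is asymptotic in $d$, and we do not decide whether any growth in $d$ is necessary.

\section{Main results}
Our main statement is Theorem \ref{thm:ingham}, an Ingham inequality under condition \eqref{eq:nu} with a lower constant of the natural order $q^{-d}$.
Its proof rests on the entropy bound in Lemma \ref{lem:entropy}.
Corollaries \ref{cor:rank} and \ref{cor:prony} improve \cite[Cor.~2.5 and 2.10]{KMPO} for large $d$.

\subsection{Preliminaries}\label{sec:prelim}
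Let $d\ge2$, $n,M\in\N$, and $0<q\le1$. We consider parameters $t_1,\dots,t_M\in[0,1)^d$ with
\[
 \|t_j-t_l+r\|_\infty\ge q\qquad\text{for all } j\ne l,\ r\in\Z^d .
\]
We put $z_j:=(\e^{2\pi\ii t_{j,1}},\dots,\e^{2\pi\ii t_{j,d}})$ and, for coefficients $\hat f_j\in\C$, we put $f(k):=\sum_{j=1}^M\hat f_jz_j^k$, $k\in\Z^d$.
With $I_n:=\{0,\dots,n\}^d$, the Vandermonde and the Toeplitz matrix are
\[
 A_n:=(z_j^k)_{j=1,\dots,M;\,k\in I_n},\qquad
 T_n:=(f(l-k))_{k,l\in I_n}=A_n^*\diag(\hat f_j)A_n .
\]
Vectors indexed by $I_n$ are read as polynomials, and $V(\cdot)$ denotes the set of common zeros in $\C^d$.
The letter $C$ stands for absolute constants which may change from line to line. We abbreviate
\[
 L:=\log d,\qquad \rho(t):=\log(1+t^2)\quad(t\in\R),\qquad \rho(v):=\sum_{i=1}^d\rho(v_i)\quad(v\in\R^d).
\]

A set $X\subset\R^d$ is called \emph{separated} if $\|x-y\|_\infty\ge1$ for distinct $x,y\in X$.
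Write $\bar h(t):=\int_{t-1/2}^{t+1/2}h$. The open unit cubes centred at the points of a separated set are disjoint, so
\begin{equation}\label{eq:pack}
 \sum_{x\in X}\prod_{i=1}^d\bar h_i(u_i-x_i)\le\prod_{i=1}^d\int_\R h_i,
 \qquad\text{and in particular}\qquad \sum_{x\in X}\e^{-\rho(u-x)}\le C^d,
\end{equation}
for all $u\in\R^d$ and all integrable $h_1,\dots,h_d\ge0$.

We use standard facts on entropy $H$, mutual information $I$, and relative entropy $\KL(P\|Q)=\int P\log(P/Q)$, see e.g.~\cite{PoWu}.
Relative entropy is convex, and it is additive for product densities.
Let $x$ be a random variable with finitely many values, $Y$ a random vector with conditional densities $P_{Y|x}$, and $Q$ any probability density. Then
\begin{equation}\label{eq:info}
 H(x)-H(x|Y)=I(x;Y)\le\E\KL(P_{Y|x}\|Q).
\end{equation}
For nonnegative weights $a(\cdot)$, Gibbs' inequality reads
\begin{equation}\label{eq:gibbs}
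 H(x)\le-\E\log a(x)+\log\sum\nolimits_{x'}a(x'),
\end{equation}
with equality if the law of $x$ is proportional to $a$.
For densities $P,Q$ and measurable $\phi\ge0$, the Donsker--Varadhan inequality reads
\begin{equation}\label{eq:dv}
 \int\phi P\le\KL(P\|Q)+\log\int\e^{\phi}Q .
\end{equation}

\subsection{Ingham's inequality}\label{sec:ingham}
Besides minorants, a second known route to full rank is diagonal dominance of a matrix $(F_x(y))_{x,y\in X}$, where $F_x$ is the translate to $x$ of one well localized kernel \cite{KuPo}.
We follow this route but give each $F_x$ its own additional zeros, $o(\log d)$ in every coordinate.
To find them, we move $x$ along a coordinate axis, add noise, and decode the result to a point of $X$. The zeros are placed at the values which this coordinate of the decoded point takes frequently.
For fixed $y$, the decoder errs in only about $d^{4/5}$ coordinates. Consequently, the points $x$ whose zeros miss $y$ can be counted as if the dimension were $d^{4/5}$.

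The noise is built from the square of Ingham's cosine function \cite{In36} and a small heavy tail. For $0\le\theta\le1$ define the probability densities
\[
 w_0(t):=2\cos^2(\pi t)\mathbf 1_{|t|<1/2},\qquad w_1(t):=\frac{2}{\pi(1+t^2)^2},\qquad w_\theta:=(1-\theta)w_0+\theta w_1 .
\]
Since $\|w_\theta'\|_1\le4$, a shift of $w_\theta$ by $s$ changes the probability of any event by at most $2|s|$. Moreover, let
\[
 \eta(v):=1-\bar w_0(v)=\int_0^{\min\{|v|,1\}}2\sin^2(\pi s)\dd s,\qquad \gamma(v):=1-\sqrt{\max\{1-v^2,0\}} .
\]

\begin{lemma}\label{lem:noise}
For $v\in\R$ and $0<\sigma\le\theta\le\frac12$ we have
\begin{enumerate}
 \item $\eta(v)\le2v^2$ and $\eta(v)\le4\gamma(v)$,
 \item $(1+v^2)^{1/4}\int\sqrt{w_0(t)w_0(t-v)}\dd t\le\bar w_0(v)$,
 \item $\KL(w_\theta(\cdot-v)\|w_\theta)\le\eta(v)\log\frac1\theta+C\rho(v)$,
 \item $\KL(w_\theta(\cdot-v)\|w_\sigma)\le C(\theta+\rho(v))\log\frac1\sigma$.
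\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, let $v\ge0$. Assertions i) and ii) are trivial for $v\ge1$.
On $[0,1]$, the function $\eta(v)-2v^2$ vanishes at $0$ and $\frac12$. Its derivative $1-\cos2\pi v-4v$ is nonpositive on $[0,\frac14]$, nonnegative on $[\frac14,\frac12]$, and nonpositive on $[\frac12,1]$. Together with $\gamma(v)\ge v^2/2$, this gives i).

For $v\le1$, the integral in ii) equals $J:=(1-v)\cos\pi v+\frac1\pi\sin\pi v$, while $\bar w_0(v)=\eta(1-v)=1-v+\frac1{2\pi}\sin2\pi v$.
From $1-\cos\pi v\ge2v^2$ and $\eta(u)\le8\eta(u/2)$ we get
\[
 \bar w_0(v)-J=2(1-\cos\pi v)\,\eta\Big(\frac{1-v}2\Big)\ge\frac{v^2}2\,\bar w_0(v).
\]
Now ii) follows from $(1-v^2/2)(1+v^2)^{1/4}\le1$.

The bounds $w_{\theta'}\le2$, $w_\sigma\ge\sigma w_1$, and $\rho(t+v)\le\log2+\rho(t)+\rho(v)$ yield
\begin{equation}\label{eq:crude}
 \KL(w_{\theta'}(\cdot-v)\|w_\sigma)\le\log\tfrac1\sigma+2\rho(v)+C,\qquad 0\le\theta'\le1,
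\end{equation}
which implies iii) for $v\ge1$.
For $v<1$, put $P:=w_\theta(\cdot-v)$ and $Q:=w_\theta$. We compare with the Hellinger distance, as in \cite{BiMa}.
The quotient $(r\log r-r+1)/(\sqrt r-1)^2$ extends continuously to $[0,\infty)$ and equals $\log r+O(1)$ for $r\to\infty$. Hence
\[
 \KL(P\|Q)\le\int\Big(C+\log^+\frac PQ\Big)\big(\sqrt P-\sqrt Q\big)^2 .
\]
The triangle inequality in $\R^2$ gives
\[
 \big(\sqrt{P(t)}-\sqrt{Q(t)}\big)^2\le\big(\sqrt{w_0(t-v)}-\sqrt{w_0(t)}\big)^2+C\theta v^2w_1(t).
\]
On $|t|<\frac12$, the right hand side is at most $Cv^2$ and $P/Q\le4/w_0$. Since $\log w_0$ is integrable there, this range contributes at most $Cv^2$.
On $|t|\ge\frac12$, the right hand side has integral at most $\eta(v)+C\theta v^2$ and $P/Q\le C/\theta$. By i) and $\theta\log\frac1\theta\le1$, this range contributes at most $\eta(v)\log\frac1\theta+Cv^2$. This proves iii).

Finally, $w_\theta=(1-\lambda)w_\sigma+\lambda w_1$ with $0\le\lambda\le\theta$. Thus iv) follows from convexity, from iii) with $\sigma$ in place of $\theta$, and from \eqref{eq:crude} with $\theta'=1$.
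\end{proof}

For the next two lemmas, let $d\ge d_0$ with a sufficiently large absolute constant $d_0$, let $X\subset\R^d$ be nonempty and separated, and fix
\[
 \theta:=d^{-1/5},\qquad\sigma:=d^{-2},\qquad\delta:=L^{-2/9},\qquad\tau:=d^{-\delta}=\exp(-L^{7/9}).
\]
Let $g\in\R^d$ be a random vector with independent coordinates of density $w_\theta$.
Put $W(u):=\prod_iw_\sigma(u_i)$ and define the \emph{decoder} $\Gamma=(\Gamma_1,\dots,\Gamma_d)\colon\R^d\to X$ by letting $\Gamma(u)$ be the lexicographically first maximizer of $z\mapsto W(u-z)$ on $X$.
It exists because $W$ is positive and vanishes at infinity. The map $\Gamma$ is measurable and commutes with every translation that preserves $X$.
Its error is controlled by a variant of the Bhattacharyya bound from coding theory, cf.~\cite{RiUr}.

\begin{lemma}\label{lem:decoder}
For all $x,y\in X$ we have $\E\,\rho(\Gamma(x+g)-y)\le CL\,(\theta d+\rho(y-x))$.
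\end{lemma}
\begin{proof}
If $\Gamma(u)=z$, then $W(u-y)\le\sqrt{W(u-y)W(u-z)}$. Therefore
\[
 \int\e^{\rho(\Gamma(u)-y)/4}\,W(u-y)\dd u\le\sum_{z\in X}\prod_{i=1}^d\beta(y_i-z_i),
\]
where $\beta(v):=(1+v^2)^{1/4}\int\sqrt{w_\sigma(t)w_\sigma(t-v)}\dd t$.
We insert $\sqrt{w_\sigma}\le\sqrt{w_0}+d^{-1}\sqrt{w_1}$. The three integrals involving $w_1$ are at most $Cd^{-1}(1+v^2)^{-1}$, so Lemma \ref{lem:noise}~ii) shows $\beta\le\bar h$ for
\[
 h(t):=w_0(t)+Cd^{-1}(1+t^2)^{-3/4}.
\]
By \eqref{eq:pack}, the sum above is at most $(1+C/d)^d\le\e^C$.
Now apply \eqref{eq:dv} to the density $P$ of $x+g$ and $Q=W(\cdot-y)$, and bound the relative entropy in each coordinate by Lemma \ref{lem:noise}~iv).
\end{proof}

We now choose the additional zeros. Let $x\in X$, $1\le i\le d$, and $a\in\delta\Z$ with $|a|\le1/\delta$, and let $e_i$ be the $i$-th unit vector. A real number $b$ is \emph{popular} for $(x,i,a)$ if
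\[
 |b|\ge\tfrac12\qquad\text{and}\qquad\Prob\big(|\Gamma_i(x+ae_i+g)-x_i-b|\le\tau\big)\ge\delta .
\]
Select a maximal family of popular numbers with mutual distances larger than $2\tau$. It has at most $1/\delta$ elements, as the corresponding events are disjoint.
We make the same selection for $x$ and $x+s$ whenever $X+s=X$.
Let $\Lambda_i(x)$ be the union of these families over all $a$. Then $|\Lambda_i(x)|\le3\delta^{-3}$, and every popular number is within $2\tau$ of $\Lambda_i(x)$.
The coordinates in which $F_x(y)$ will gain an extra factor $1/d$ are
\[
 K(x,y):=\big\{i:\ \dist(y_i-x_i,\Lambda_i(x))\le2\tau\ \text{ or }\ |y_i-x_i|>1/\delta\big\}.
\]
The following proof works with the posterior of one coordinate given noisy observations of all others, a device known from the EXIT analysis of codes \cite{RiUr}.

\begin{lemma}\label{lem:entropy}
There is an absolute constant $C_0$ with the following property. Let $y\in X$ be fixed, let $x$ be a random point taking finitely many values in $X\setminus\{y\}$, and put $v:=y-x$. Then
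\[
 H(x)\le\E\Big[\frac45L\sum_{i=1}^d\gamma(v_i)+L\,|K(x,y)|+C_0L^{8/9}\rho(v)\Big].
\]
\end{lemma}
\begin{proof}
Write $K:=K(x,y)$, $R:=\E\rho(v)$, and $S:=\{i:|v_i|\ge1-\delta\}$. We have $\E|S|\le CR$, and separation gives $R\ge\log2$.
Take $g$ independent of $x$, put $Y:=x+g$, and let $Y_{-i}$ be $Y$ without its $i$-th coordinate. Define
\[
 p:=d^{-4/5-3\delta},\qquad \pi_i:=\Prob(i\in S\mid Y_{-i}),\qquad
 U:=\big\{i:\ |Y_i-y_i|>\tfrac12+\delta\ \text{ and }\ \pi_i\ge p\big\}.
\]
The set $U$ is a function of $Y$. We show that it is small and contains most of $S\setminus K$.

\emph{Step 1: the size of $U$.}
If $i\in U$ and $|v_i|\le\delta$, then $|g_i|>\frac12$. The latter event has probability at most $\theta$ and is independent of $Y_{-i}$. Markov's inequality gives $\Prob(\pi_i\ge p)\le\Prob(i\in S)/p$, and hence
\begin{equation}\label{eq:U}
 \E|U|\le\E|\{i:|v_i|>\delta\}|+\frac\theta p\,\E|S|\le C\Big(\delta^{-2}+\frac\theta p\Big)R\le C\,\frac\theta p\,R .
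\end{equation}

\emph{Step 2: the coordinates missed by $U$.} We claim that
\begin{equation}\label{eq:missed}
 \E|S\setminus U|\le\E|K|+C\delta R .
\end{equation}
If $i\in S$ and $|Y_i-y_i|\le\frac12+\delta$, then $|g_i|\ge\frac12-2\delta$. This has probability at most $\theta+8\delta$, independently of $x$, so the expected number of such $i$ is at most $C\delta R$.

It remains to count the $i\in S\setminus K$ with $\pi_i<p$. Consider the event
\[
 \mathcal E_i:=\big\{|\Gamma_i(Y+v_ie_i)-y_i|>\tau\big\}.
\]
For every value of $x$ with $i\in S\setminus K$ we have $\Prob(\mathcal E_i^c\mid x)<3\delta$.
Indeed, $\frac12\le|v_i|\le1/\delta$, so there is an admissible $a$ with $|a-v_i|\le\delta$. Replacing $x+v_ie_i+g$ by $x+ae_i+g$ changes probabilities by at most $2\delta$. Thus $\Prob(\mathcal E_i^c\mid x)\ge3\delta$ would make $v_i$ popular for $(x,i,a)$, contrary to $i\notin K$.

The $i$-th coordinate of $Y+v_ie_i$ is $y_i+g_i$, and $y$ is fixed. Hence $\mathcal E_i$ is determined by $(Y_{-i},g_i)$.
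Since $g_i$ is independent of $(x,Y_{-i})$, we have $\Prob(i\in S\mid Y_{-i},g_i)=\pi_i$, and therefore $\Prob(i\in S,\,\pi_i<p,\,\mathcal E_i)\le p\,\Prob(\mathcal E_i)$. Altogether,
\begin{equation}\label{eq:key}
 \Prob(i\in S\setminus K,\ \pi_i<p)\le3\delta\,\Prob(i\in S)+p\,\Prob(\mathcal E_i).
\end{equation}
Undoing the shift by $v_i$ gives
\[
 \Prob(\mathcal E_i\mid x)\le\Prob\big(|\Gamma_i(Y)-y_i|>\tau\mid x\big)+\min\{1,2|v_i|\}.
\]
We sum over $i$, using $\rho(\tau)\ge\tau^2/2$ and Lemma \ref{lem:decoder} for the first term and the Cauchy--Schwarz inequality for the second. This yields
\[
 \sum_{i=1}^d\Prob(\mathcal E_i)\le C\tau^{-2}L(\theta d+R)+C\sqrt{dR}\le CL\,d^{4/5+2\delta}R .
\]
After multiplication by $p$, this is at most $CL\tau R\le C\delta R$. Summing \eqref{eq:key} over $i$ now proves \eqref{eq:missed}.

\emph{Step 3: the entropy of $x$ given $Y$.}
Put $h_i:=w_0+\lambda_iw_1$, where $\lambda_i:=p/\theta=d^{-3/5-3\delta}$ for $i\in U$ and $\lambda_i:=1/d$ otherwise.
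Conditionally on $Y$, we apply \eqref{eq:gibbs} with the weights $\prod_i\bar h_i(y_i-x_i)$ and bound their sum by \eqref{eq:pack}. This gives
\[
 H(x|Y)\le-\E\sum_{i=1}^d\log\bar h_i(v_i)+\E\sum_{i=1}^d\lambda_i .
\]
The last term is at most $CR$ by \eqref{eq:U}.
For $i\notin S$ we have $\bar h_i(v_i)\ge1-\eta(v_i)\ge\max\{1-2v_i^2,\eta(\delta)\}$ and $\eta(\delta)\ge\delta^3$, so $-\log\bar h_i(v_i)\le C\rho(v_i)\log\frac1\delta$.
For $i\in S$ we have $\bar h_i\ge\lambda_i\bar w_1$ and $|v_i|\ge\frac12$, so $-\log\bar h_i(v_i)\le\log\frac1{\lambda_i}+C\rho(v_i)$.
With \eqref{eq:missed} and $\log\frac1\delta\le\delta L$, we obtain
\begin{align*}
 H(x|Y)&\le\Big(\frac35+3\delta\Big)L\,\E|S|+L\,\E|S\setminus U|+CR\log\frac1\delta\\
 &\le\frac35L\,\E|S|+L\,\E|K|+C\delta LR .
\end{align*}

\emph{Step 4: conclusion.}
We use \eqref{eq:info} with the density $Q$ of $y+g$. Lemma \ref{lem:noise}~iii) gives
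\[
 H(x)-H(x|Y)\le\frac15L\,\E\sum_{i=1}^d\eta(v_i)+CR .
\]
For $i\notin S$ we have $\frac15\eta(v_i)\le\frac45\gamma(v_i)$ by Lemma \ref{lem:noise}~i).
For $i\in S$ we have $\gamma(v_i)\ge1-\sqrt{2\delta}$, and thus $\frac15\eta(v_i)+\frac35\le\frac45\gamma(v_i)+\sqrt{2\delta}$.
Adding the bounds of Steps 3 and 4 proves the assertion, since all error terms are at most $C\sqrt\delta LR=CL^{8/9}R$.
\end{proof}

We normalize the Fourier transform by $\widehat F(\xi)=\int F(u)\e^{-2\pi\ii u\cdot\xi}\dd u$.

\begin{lemma}\label{lem:lagrange}
There is an absolute constant $C_1$ such that the following holds with $\nu_d$ as in \eqref{eq:nu}. For every $d\ge2$ and every separated $X\subset\R^d$ there are continuous functions $F_x\colon\R^d\to\R$, $x\in X$, with
\begin{enumerate}
 \item $F_x(x)=1$, $|F_x(u)|\le\e^{-\rho(u-x)}$, and $F_{x+s}=F_x(\cdot-s)$ whenever $X+s=X$,
 \item $\widehat F_x=0$ outside $[-\nu_d/2,\nu_d/2]^d$,
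 \item $\sum_{x\in X\setminus\{y\}}|F_x(y)|\,\e^{\rho(y-x)}\le\frac12$ for all $y\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $d\ge d_0$. Otherwise, we apply the result to $X\times\{0\}\subset\R^{d_0}$, restrict the tensor products constructed below to $\R^d\times\{0\}$, and enlarge $C_1$.

For $\alpha>0$, the Dolph--Chebyshev function \cite{Do,vdM}
\[
 \chi_\alpha(t):=\frac{\cos(\alpha\sqrt{t^2-1})}{\cosh\alpha}
\]
is entire of exponential type $\alpha$ and has $\chi_\alpha(0)=1$. By convexity, $\log\cosh(\alpha s)\le s\log\cosh\alpha$ for $0\le s\le1$. Hence
\[
 |\chi_\alpha(t)|\le(\cosh\alpha)^{-\gamma(t)}\le\e^{-(\alpha-1)\gamma(t)},\qquad t\in\R .
\]
We also have $(\sin t/t)^6\le\e^{-\rho(t)}$, since $|\sin t/t|$ is at most $\e^{-t^2/6}$ for $|t|\le\pi$ and at most $1/|t|$ otherwise.
With $m:=\lceil C_0L^{8/9}\rceil+2$ and $N:=\lceil2/\delta\rceil$, we define
\begin{align*}
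 \varphi(t)&:=\chi_{1+4L/5}(t)\,\chi_{1+L}(\delta t)\Big(\frac{\sin t}t\Big)^{6m},\\
 F_x(u)&:=\prod_{i=1}^d\Big[\varphi(u_i-x_i)\prod_{b\in\Lambda_i(x)}\cos^N\frac{\pi(u_i-x_i)}{2b}\Big].
\end{align*}
Property i) is immediate. Since $|b|\ge\frac12$, each bracket is an integrable function of exponential type at most
\[
 1+\tfrac45L+\delta(1+L)+6m+3\pi N\delta^{-3}\le\tfrac45L+CL^{8/9}.
\]
We choose $C_1$ such that this is at most $\pi\nu_d$. Then ii) follows from the Paley--Wiener theorem.

Fix $y\in X$ and write $v=y-x$. If $|v_i|>1/\delta$, then $|\chi_{1+L}(\delta v_i)|\le1/d$. If $|v_i-b|\le2\tau$ for some $b\in\Lambda_i(x)$, then $|\cos\frac{\pi v_i}{2b}|^N\le(2\pi\tau)^N\le\tau^{N/2}\le1/d$. All factors are bounded by one on $\R$, so
\begin{equation}\label{eq:decay}
 -\log|F_x(y)|\ge\frac45L\sum_{i=1}^d\gamma(v_i)+L\,|K(x,y)|+m\rho(v).
\end{equation}
Let $Z>0$ be a sum of finitely many nonzero terms of the series in iii), and draw $x$ with probability proportional to these terms. The equality case of \eqref{eq:gibbs}, Lemma \ref{lem:entropy}, and \eqref{eq:decay} give
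\[
 \log Z=H(x)+\E\log|F_x(y)|+\E\rho(v)\le(C_0L^{8/9}+1-m)\,\E\rho(v)\le-\log2 .
\]
This proves iii).
\end{proof}

\begin{thm}\label{thm:ingham}
There is an absolute constant $C_1$, and for every $d\ge2$ a constant $c>0$ depending only on $d$, such that the following holds. If $t_1,\dots,t_M$ are $q$-separated as in Section \ref{sec:prelim} and
\[
 nq\ge\nu_d=\frac4{5\pi}\log d+C_1(\log d)^{8/9},
\]
then all $\hat f_1,\dots,\hat f_M\in\C$ satisfy
\[
 \sum_{k\in\{0,\dots,n\}^d}\Big|\sum_{j=1}^M\hat f_j\e^{2\pi\ii k\cdot t_j}\Big|^2\ge c\,q^{-d}\sum_{j=1}^M|\hat f_j|^2 .
\]
\end{thm}
\begin{proof}
Put $x_j:=t_j/q$ and $X_j:=x_j+q^{-1}\Z^d$. The set $X:=\bigcup_jX_j$ is separated. With the functions of Lemma \ref{lem:lagrange} and $\mathbf n:=(n,\dots,n)$, let
\[
 P_j(t):=\sum_{r\in\Z^d}F_{x_j}\Big(\frac{t+r}q\Big)\e^{\pi\ii\,\mathbf n\cdot(t+r-t_j)} .
\]
By Lemma \ref{lem:lagrange}~ii), this is the periodization of a function with spectrum in $[0,n]^d$. Hence $P_j(t)=\sum_{k\in I_n}B_{j,k}\e^{2\pi\ii k\cdot t}$ for some matrix $B$, and $G:=(P_j(t_l))_{j,l=1,\dots,M}$ satisfies
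\begin{equation}\label{eq:G}
 G\hat f=B\,(f(k))_{k\in I_n}.
\end{equation}
Lemma \ref{lem:lagrange}~i) and \eqref{eq:pack} give $\int_{[0,1)^d}|P_j|\le(\pi q)^d$ and $\sum_l|P_l|\le C^d$. So the absolute row sums of the Gram matrix $BB^*$ are at most $(Cq)^d$, and $\|B\|_2^2\le(Cq)^d$.

It remains to bound $G^{-1}$. Write $G=\mathrm{Id}+E$, and define a matrix $\kappa$ on $X\times X$ by $\kappa(x,y):=|F_x(y)|$ for $x\ne y$ and $\kappa(x,x):=0$.
We have $|E_{j,l}|\le\sum_{y\in X_l}\kappa(x_j,y)$. Since $\kappa$ is invariant under simultaneous translations by $q^{-1}\Z^d$, the matrix powers obey
\[
 |(E^s)_{j,l}|\le\sum_{y\in X_l}\kappa^s(x_j,y),\qquad s\in\N .
\]
We apply $1+(a_1+\dots+a_s)^2\le s(1+a_1^2)\cdots(1+a_s^2)$ in each coordinate and then Lemma \ref{lem:lagrange}~iii) $s$ times. This gives
\[
 \sum_{x\in X}\kappa^s(x,y)\e^{\rho(y-x)}\le s^d2^{-s},\qquad\text{hence}\qquad\kappa^s(x,y)\le s^d2^{-s}\e^{-\rho(y-x)} .
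\]
By \eqref{eq:pack}, all absolute row and column sums of $E^s$ are at most $(Cs)^d2^{-s}$, and so is $\|E^s\|_2$.
The Neumann series therefore converges and bounds $\|G^{-1}\|_2$ in terms of $d$ alone. The assertion follows from \eqref{eq:G}.
\end{proof}

\begin{corollary}\label{cor:rank}
In the setting of Section \ref{sec:prelim}, $nq\ge\nu_d$ implies $\rank A_n=M$.
Moreover, every finite separated set $\{x_1,\dots,x_M\}\subset\R^d$ satisfies
\[
 \int_{[0,\nu_d]^d}\Big|\sum_{j=1}^M\hat f_j\e^{2\pi\ii x_j\cdot\xi}\Big|^2\dd\xi\ge c\sum_{j=1}^M|\hat f_j|^2,\qquad\hat f\in\C^M .
\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:ingham} shows that $A_n^\top$ is injective. For the second claim, we apply it for small $q$ to $t_j=qx_j\bmod\Z^d$ and $n=\lceil\nu_d/q\rceil$, multiply by $q^d$, and let $q\to0$ in the resulting Riemann sum.
\end{proof}

\begin{remark}\label{rem:barrier}
For large $d$, Theorem \ref{thm:ingham} is out of reach of the minorant method of \cite{In36,KoLo,PoTa,KMPO,KNS}.
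After scaling, that method requires a real continuous $\Psi\in L^1(\R^d)$ with spectrum in $[-1,1]^d$, with $\int\Psi>0$, and with $\Psi\le0$ outside $J^d$, where $J=[-\nu/2,\nu/2]$ and $\nu=nq$. Such a function can exist only if
\[
 d<D:=(\nu+1)\e^{\pi(\nu+1)},\qquad\text{which forces}\qquad\nu\ge\Big(\frac1\pi-o(1)\Big)\log d .
\]

To see this, let $\psi\in L^1(\R)$ be real with spectrum in $[-1,1]$, let $s\in J$, and put $a:=(\nu+1)/2$. The entire function
\[
 \Phi(z):=\int_{-1/2}^{1/2}\psi(z+u)\operatorname{sign}\psi(s+u)\dd u
\]
is $O(\e^{2\pi|\operatorname{Im}z|})$, and it is bounded by $\int_{\R\setminus J}|\psi|$ on the real rays $|z|\ge a$.
Off these rays, $\Phi(z)\e^{-2\pi\sqrt{a^2-z^2}}$ is holomorphic and bounded. The Phragm\'en--Lindel\"of principle gives
\[
 \int_{s-1/2}^{s+1/2}|\psi|=\Phi(s)\le\e^{2\pi a}\int_{\R\setminus J}|\psi| .
\]
Covering $J$ by at most $\nu+1$ such intervals yields $\int_J|\psi|\le D\int_{\R\setminus J}|\psi|$.
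We apply this to $\Psi$ on almost every line in direction $e_i$ that meets $J^d$. The $d$ sets on which exactly one given coordinate lies outside $J$ are disjoint, and $\Psi\le0$ on them. Hence $0<\int\Psi\le(1-d/D)\int_{J^d}|\Psi|$.
\end{remark}

\subsection{Prony's method}\label{sec:prony}
The passage from full rank to identifiability is due to Kunis, M\"oller, Peter, and von der Ohe. They proved in \cite[Thm.~2.8]{KMPO} that, for pairwise distinct $z_j$,
\begin{equation}\label{eq:flat}
 \rank A_{n-1}=M\qquad\text{implies}\qquad V(\ker A_n)=\{z_1,\dots,z_M\}.
\end{equation}
The functions of Lemma \ref{lem:lagrange} depend on the unknown parameters, but they enter only the proof of the rank condition. The reconstruction method itself is unchanged.

\begin{corollary}\label{cor:prony}
In the setting of Section \ref{sec:prelim}, let all coefficients $\hat f_j$ be nonzero. If
\[
 (n-1)q\ge\frac4{5\pi}\log d+C_1(\log d)^{8/9},
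\]
then $V(\ker T_n)=\{z_1,\dots,z_M\}$.
\end{corollary}
\begin{proof}
By Corollary \ref{cor:rank}, both $A_{n-1}$ and $A_n$ have rank $M$. Thus $A_n^*\diag(\hat f_j)$ is injective, so $\ker T_n=\ker A_n$, and \eqref{eq:flat} applies.
\end{proof}

\section{Summary}
An Ingham inequality for the cube, full rank of the Vandermonde matrix, and the success of Prony's method all hold for arbitrary $q$-separated parameters once $nq\ge(\frac4{5\pi}+o(1))\log d$.
This is smaller by a fixed factor than any condition obtainable from a band-limited minorant.
We have not optimized the lower order term or the constant $c$, and for small $d$ the explicit bounds of \cite{KMPO,KNS} remain preferable.
We do not claim that $\frac4{5\pi}$ is optimal, and the question of a condition independent of $d$ is left open.

\end{document}
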